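# LAWS OF THE ITERATED LOGARITHM AT THE SLOWEST ORIGINS FOR WEIGHTED MULTIVARIATE EMPIRICAL PROCESSES

Claude

*Autonomous unpublished manuscript*

The weighted uniform empirical process on $[0,1]^d$, $d\ge2$, is maximized over boxes of volume at most $k_n/n$ with a common lower corner. We study the infimum of the resulting lim sup when $r$ coordinates of the corner range over intervals or, more generally, Ahlfors regular sets. Under monotonicity and growth conditions on $k_n$, the answer for $r=1$ is given by the laws of Einmahl and Mason in dimension $d-1$. For $r\ge2$ no further dimension is lost, but the series criteria disappear. In particular, the standardized process then has the exact norming $(\log n)^{(d-1)/2}$. The constant is explicit, and equals $(\log 2)^{1/2}$ when $d=2$ and the corner ranges over a square.

*Key words and phrases.* Weighted empirical processes, laws of the iterated logarithm, slow points, random covering.

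## 1. Preliminaries and main results.

Let $X_1,X_2,\ldots$ be independent and uniformly distributed on $[0,1]^d$, where $d\ge2$ throughout. Vectors are ordered coordinatewise, and $|t|=t_1\cdots t_d$. For an *origin* $x\in[0,1)^d$ and $0\le t\le \mathbf 1-x$, put
$$F_n(t;x)=n^{-1}\#\{i\le n: x\le X_i\le x+t\},\qquad U_n(t;x)=n^{1/2}(F_n(t;x)-|t|).$$
We always assume that
$$0<k_n\le n\quad\text{and}\quad k_n\uparrow, \tag{K}$$
and for $0\le\nu\le\frac12$ we consider
$$D_{n,\nu}(k_n;x)=\sup_{0<|t|\le k_n/n}(n/k_n)^\nu|U_n(t;x)|/|t|^{1/2-\nu}.$$
When $\nu>0$ we also use the condition
$$k_n/n\downarrow0\quad\text{and}\quad \log\log(n/k_n)/\log\log n\to\alpha. \tag{A}$$

The behavior at $x=0$ is known. For positive $b_n\uparrow$, the lim sup of $D_{n,0}(k_n;0)/b_n$ is almost surely $0$ or $\infty$ according as $\sum(\log n)^{d-1}/(nb_n^2)$ converges or diverges, so there is no exact norming. This is due to Einmahl and Mason (1985), and in one dimension to Csáki (1975).

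For $\nu>0$, Einmahl and Mason (1988) proved under (A) that
$$\limsup_{n\to\infty}D_{n,\nu}(k_n;0)/(\log\log n)^{1/2}=(2(1+\alpha(d-1)))^{1/2}\quad\text{a.s.}, \tag{1.1}$$
provided $k_n$ is large enough. For $\nu<\frac12$ the requirement is $\sum a_n(\log n)^{d-1}<\infty$, where
$$a_n=\big(nk_n^{2\nu/(1-2\nu)}(\log\log n)^{1/(1-2\nu)}\big)^{-1},$$
and otherwise the lim sup is infinite. For $\nu=\frac12$ it is $k_n/\log\log n\to\infty$. If this ratio tends to $c\in(0,\infty)$, the constant becomes $c^{1/2}(\beta_{c/d}-1)$, where $\beta_c>1$ solves $\beta(\log\beta-1)+1=1/c$.

We ask how much of this can be escaped by choosing the origin after seeing the whole sequence. The answer depends on how many coordinates of the origin may move.

Call a compact set $B\subset[0,1)$ *regular of dimension* $\delta\in(0,1]$ if it carries a probability measure $\pi$ with $C^{-1}h^\delta\le\pi[z-h,z+h]\le Ch^\delta$ for all $z\in B$ and $0<h\le1$. Intervals and the usual Cantor sets are examples. Fix $1\le r\le d$ and regular sets $A_1,\ldots,A_r$ of dimensions $\delta_1,\ldots,\delta_r$, and define
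$$A=A_1\times\cdots\times A_r\times\{0\}^{d-r},\qquad \Lambda_\nu(b_n)=\inf_{x\in A}\limsup_{n\to\infty}D_{n,\nu}(k_n;x)/b_n.$$
When $b_n=(\log\log n)^{1/2}$ we write simply $\Lambda_\nu$.

For $r\ge2$, let
$$\Gamma(v)=\frac1{(d-2)!}\int_0^\infty\prod_{i=1}^r(1-e^{-v_iz})\,\frac{dz}{z^2},\qquad \gamma=\max\Big\{\Gamma(v):v\ge0,\ \sum_{i=1}^r\delta_iv_i=1\Big\}.$$
If all the $A_i$ are intervals, then
$$(d-2)!\,\gamma=\sum_{j=1}^{r-1}(-1)^{j+1}\binom{r-1}{j}\log(j+1), \tag{1.2}$$
which is $\log2$, $\log\frac43$ and $\log\frac{32}{27}$ for $r=2,3,4$. If $r=2$ and the dimensions are arbitrary, then $g=(d-2)!\,\gamma$ is the root of
$$e^{-\delta_1g}+e^{-\delta_2g}=1. \tag{1.3}$$

We begin with the standardized process, for which only (K) is needed.

**THEOREM 1.**

(i) *Let $r=1$ and $0<b_n\uparrow$. Then almost surely $\Lambda_0(b_n)$ is $0$ or $\infty$ according as $\sum(\log n)^{d-2}/(nb_n^2)$ converges or diverges.*

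(ii) *Let $r\ge2$. Then*
$$\inf_{x\in A}\limsup_{n\to\infty}\frac{D_{n,0}(k_n;x)}{(\log n)^{(d-1)/2}}=\gamma^{1/2}\quad a.s.$$

**COROLLARY.** *Let $r\ge2$, let $\gamma$ be given by (1.2) and let $\lambda>\gamma^{1/2}$. The set of $x\in[0,1)^r\times\{0\}^{d-r}$ at which the lim sup in Theorem 1(ii) is at most $\lambda$ almost surely has Hausdorff dimension $r(1-\gamma/\lambda^2)$.*

For the remaining weights, write
$$\theta=1+\alpha(d-2),\qquad \tau_n=na_n(\log n)^{d-1}.$$

**THEOREM 2.** *Let $0<\nu<\frac12$ and assume (A).*

(i) *Let $r=1$. Then almost surely $\Lambda_\nu$ is $(2\theta)^{1/2}$ or $\infty$ according as $\sum a_n(\log n)^{d-2}$ converges or diverges.*

(ii) *Let $r\ge2$. Then almost surely $\Lambda_\nu$ is finite or infinite according as $\tau_n$ is bounded or unbounded.*

(iii) *If $r\ge2$ and $\tau_n\to\tau\in[0,\infty)$, then*
$$\Lambda_\nu=\max\big\{(2\theta)^{1/2},\,(\gamma\tau)^{1/2-\nu}\big\}\quad a.s.$$

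**THEOREM 3.** *Let $1\le r\le d$ and assume (A).*

(i) *If $k_n/\log\log n\to0$, then $\Lambda_{1/2}=\infty$ a.s.*

(ii) *If $k_n/\log\log n\to c\in(0,\infty)$, then $\Lambda_{1/2}=c^{1/2}(\beta_{c/(d-1)}-1)$ a.s.*

(iii) *If $k_n/\log\log n\to\infty$, then $\Lambda_{1/2}=(2\theta)^{1/2}$ a.s.*

Thus one free coordinate replaces $d$ by $d-1$ in both the series and the constants. A second free coordinate does not lower the constants further, but it changes the criterion for finiteness. For example, take $d=2$, $\nu=\frac14$ and $k_n=\log n/\log\log n$ for large $n$. Then $\Lambda_\nu=\infty$ on a segment of a coordinate axis, while $\Lambda_\nu=2^{1/2}$ on a square.

**REMARK.** We do not determine whether the finite infima are attained. If $\tau_n$ is bounded but does not converge, our proof only places $\Lambda_\nu$ between the values in Theorem 2(iii) for $\liminf\tau_n$ and $\limsup\tau_n$.

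Other work around (1.1) treats a fixed location, as in Deheuvels and Mason (1994), or a supremum over a class of sets or functions, as in Stute (1984), Alexander (1987) and Giné and Koltchinskii (2006). Deheuvels and Mason (1995) studied the locations of unusually large empirical increments. We know of no published result on the infimum over origins considered here.

The question is modeled on the slow points of Brownian motion; see Kahane (1974), Davis (1983), Greenwood and Perkins (1983) and, for recent developments, Khoshnevisan and Lee (2026). At those points the iterated logarithm disappears. Since $\theta\ge1$, in our setting it persists at every origin.

Theorem 1(ii) involves a covering problem of the kind posed by Dvoretzky (1956), with hyperbolic regions in place of arcs. Shepp (1972) solved the problem for arcs, and Zhou (2026) treats balls. The closest work is that of Haynes and Koivusalo (2017), who used Dvoretzky's first moment argument to give a sufficient condition for covering by hyperbolic regions in a related arithmetic model. We use the same argument in Lemma 1. Most of our effort goes into the converse, where the uncovered point must also avoid all other large deviations of the empirical process.

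## 2. Proofs of the theorems.

Theorem 1 is proved first, and its proof contains the construction of slow origins (Lemma 2) on which all the upper bounds rest. The corollary follows. Theorems 2 and 3 then need one further lower bound (Lemma 4).

Put $\kappa=\frac12-\nu$, and fix $t_0>0$ with $A\subset[0,1-t_0]^d$. Sequences involving logarithms are considered only for large $n$. The probability space is complete, so that projections of jointly measurable events are measurable.

We first record some properties of $\Gamma$ for $r\ge2$. The identity $(d-2)!\,s^{1-d}=\int_0^\infty z^{d-2}e^{-sz}dz$ gives
$$\Gamma(v)=\int_{\prod_{i\le r}[0,v_i]\times[0,\infty)^{d-r}}(z_1+\cdots+z_d)^{1-d}\,dz. \tag{2.1}$$
This function is continuous and homogeneous of degree one. It vanishes when some $v_i=0$, and it is positive and $C^1$ otherwise. A maximizer in the definition of $\gamma$ therefore has positive coordinates. By Lagrange's rule and Euler's identity, it satisfies
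$$\partial_i\Gamma(v)=\gamma\delta_i,\qquad i\le r. \tag{2.2}$$

For $r=2$, Frullani's integral gives $(d-2)!\,\partial_i\Gamma(v)=\log((v_1+v_2)/v_i)$, and (1.3) follows. If all $\delta_i$ equal $\delta$, the concavity of $u\mapsto\log(1-e^{-uz})$ gives
$$\gamma=\Gamma(1,\ldots,1)/(r\delta). \tag{2.3}$$
Integration by parts and Frullani's integral then yield (1.2).

**PROOF OF THEOREM 1: LOWER BOUNDS.** Set $\xi_n(x)=n|X_n-x|$ if $X_n\ge x$, and $\xi_n(x)=\infty$ otherwise. For $\nu<\frac12$, the choice $t=X_n-x$ shows that
$$D_{n,\nu}(k_n;x)\ge(1-\xi_n(x))\,k_n^{-\nu}\xi_n(x)^{-\kappa}\quad\text{whenever }\xi_n(x)\le k_1. \tag{2.4}$$
Both sides are infinite if $\xi_n(x)=0$.

**LEMMA 1.** *Let $0<\mu_n\downarrow$. In each of the following cases, with probability one every $x\in A$ satisfies $\xi_n(x)\le\mu_n$ infinitely often:*

(a) *$r=1$ and $\sum\mu_n(\log n)^{d-2}/n=\infty$;*

(b) *$r\ge2$ and $\mu_n=c(\log n)^{1-d}$ with $c\gamma>1$;*

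(c) *$\mu_n(\log n)^{d-1}$ is unbounded.*

**PROOF.** In case (a) we may assume $\mu_n\le1$. The events
$$\{X_{n,1}\ge1-t_0,\ X_{n,2}\cdots X_{n,d}\le\mu_n/n\}$$
are independent and have probabilities at least $t_0\mu_n(\log n)^{d-2}/(n(d-2)!)$. Each implies $\xi_n\le\mu_n$ on all of $A$, so the Borel–Cantelli lemma applies.

For (b) and (c), fix $n_0$ and let $E=\{x\in A:\xi_n(x)>\mu_n\text{ for all }n\ge n_0\}$. We show that $E$ is almost surely empty. Given $v\in(0,\infty)^r$ and large $V$, cover $A$ by at most $C\exp(V\sum\delta_iv_i)$ rectangles
$$Q=q+\prod_{i\le r}[0,e^{-v_iV}]\times\{0\}^{d-r},\qquad q\in[0,1-t_0]^d.$$
Let $W=\{u\in(0,t_0]^d:u_i\ge e^{-v_iV}\text{ for }i\le r\}$. If $X_n-q\in W$ and $n|X_n-q|\le\mu_n$, then $\xi_n\le\mu_n$ throughout $Q$. Hence
$$P(Q\cap E\ne\emptyset)\le e^{-I},\qquad I=\int_W\#\{n\ge n_0:n|u|\le\mu_n\}\,du.$$

If $\mu_n=c(\log n)^{1-d}$, the integrand is asymptotic to $c|u|^{-1}(\log(1/|u|))^{1-d}$ as $|u|\to0$. Substitute $u_j=e^{-Vz_j}$ and use Fatou's lemma and (2.1). For every $c>0$ this gives
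$$P(Q\cap E\neq\emptyset)\le\exp\{-(c\Gamma(v)-o(1))V\}. \tag{2.5}$$
Taking $v$ to be a maximizer and letting $V\to\infty$ proves (b).

In case (c), for any $K$ there are arbitrarily large $V$ such that $\mu_n\ge KV^{1-d}$ for all $n\le e^V$. Take all $v_i=1$ and restrict the integral to $z\in[1/(4d),1/(2d)]^d$. There the integrand is at least $(1-o(1))KV^{1-d}/|u|$, so $I\ge(1-o(1))K(4d)^{-d}V$. It suffices to take $K>d(4d)^d$. □

Conditions (a) and (c) are preserved when $\mu_n$ is replaced by $\min(\varepsilon\mu_n,k_1/2)$. So (2.4) and Lemma 1(a), applied to $\min(\varepsilon b_n^{-2},k_1/2)$ with $\varepsilon\downarrow0$, give the divergence half of (i). Likewise (2.4) and Lemma 1(b), with $c\downarrow1/\gamma$, give the lower bound in (ii). □

**PROOF OF THEOREM 1: UPPER BOUNDS.** Let $S_1<S_2<\cdots$ be the points of an independent Poisson process of rate one. Extend $\{(X_n,S_n)\}$ to a Poisson process $\Pi$ of unit intensity on $\mathbb R^d\times(0,\infty)$, and let $M$ be $\Pi$ minus Lebesgue measure. Write $\Pi(x,t,T)$ and $M(x,t,T)$ for their values on $[x,x+t]\times(0,T]$. Then
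$$nF_n(t;x)-n|t|=M(x,t,S_n)+(S_n-n)|t|, \tag{2.6}$$
and $S_n-n=O((n\log\log n)^{1/2})$ almost surely.

A *rule* assigns to each triple $(x,t,n)$, with $x\in\mathbb R^d$ and $t\in(0,1]^d$, an event called a *fault*. This event must be jointly measurable and depend only on the points of $\Pi$ in $[x,x+t]\times(0,\infty)$.

Say that $t$ has *type* $j\in\{0,1,\ldots\}^d$ if $2^{-j_i-1}<t_i\le2^{-j_i}$ for all $i$. Consider the probability that a fault occurs for some $t$ of type $j$, some $n\in[2^s,2^{s+1})$ and some $x$ with $|x_i-q_i|\le2^{-j_i}$ for all $i$. Let $p(J,s)$ be its supremum over $q\in\mathbb R^d$ and over types with $j_1+\cdots+j_d=J$. We call the rule *sparse* if
$$\sum_{J,s}(J+1)^{d-2}p(J,s)<\infty. \tag{2.7}$$
A finite union of sparse rules is sparse. To apply the Borel–Cantelli lemma at a fixed origin one would need the exponent $d-1$ in (2.7).

**LEMMA 2.** *Let a sparse rule be given and, if $r\ge2$, let $0<c<1/\gamma$. With probability one there is an $x\in A$ such that:*

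(a) *for all large $n$ there is no fault at $(x,t,n)$ for any $t$;*

(b) *if $r\ge2$, then $\xi_n(x)>0$ for all $n$ and $\liminf\xi_n(x)(\log n)^{d-1}\ge c$.*

**PROOF.** We grow a random binary tree of rectangles and obtain $x$ from an infinite branch.

*Step 1: Nodes.* If $r\ge2$, let $v$ be a maximizer as in (2.2). If $r=1$, let $v_1=1$. We shall choose, in this order, a small $\varepsilon>0$, a small $\eta\in(0,\frac12)$, a large $H$ and a large integer $\ell_0\ge3$. Put $h_{i,\ell}=e^{-v_iH\ell}$, with $H$ so large that $h_{i,\ell+1}\le h_{i,\ell}/20$. Let $A_{i,\ell}$ be a maximal $5h_{i,\ell}$-separated subset of $A_i$.

A *node of level* $\ell$ is a point $q\in\prod_{i\le r}A_{i,\ell}\times\{0\}^{d-r}$. For a given node write $h_i=h_{i,\ell}$ and $h_i'=h_{i,\ell+1}$. We attach to it:

- the *rectangle* $Q=\prod_{i\le r}[q_i-h_i,q_i+h_i]\times\{0\}^{d-r}$;
- for $i\le r$, the $i$th *slab* $\{(y,T):|y_i-q_i|\le2h_i\}$;
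- for $i\le r$, the $i$-*candidates*, which are the points of $A_{i,\ell+1}$ within $h_i/2$ of $q_i$.

By regularity there are at least $C^{-1}(h_i/h_i')^{\delta_i}$ such candidates, and at most $C(\Delta/h_i')^{\delta_i}$ of them lie within distance $\Delta\ge h_i'$ of a given one. Here $C$ depends only on $A$.

Fix a root of level $\ell_0$. A node will have either no children or two children $q^0,q^1$, where $q_i^0<q_i^1$ are $i$-candidates for every $i\le r$. Rectangles and slabs are then nested along branches, and each node determines its ancestors. The ordering of the children has the following consequence.

(O) *If neither of two nodes descends from the other, then one of them has its $i$th slab strictly to the left of the $i$th slab of the other, simultaneously for all $i\le r$.*

*Step 2: Choice of children.* If $r=1$, take the two smallest candidates. Suppose now that $r\ge2$. Given a node, a direction $i\le r$ and a point $(y,T)$, put
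$$u=y-q,\qquad \hat u=\prod_{j\ne i}u_j,\qquad w=\frac{c}{T\hat u\,(\log(1/(h_i\hat u)))^{d-1}}.$$
Let $G_i$ be the part of the $i$th slab on which
$$\ell h_j\le u_j\le1\ \ (j\le r,\ j\neq i),\qquad 0<u_j\le1\ \ (j>r),\qquad \eta h_i'\le w\le2\eta h_i.$$
Let $G_i^\circ$ be $G_i$ with the sets $G_i$ of all proper ancestors removed.

In any tree as in Step 1, the sets $G_i^\circ$ for distinct pairs of a node and a direction are disjoint. On one branch and in one direction this holds by definition. On one branch and in different directions it follows from the nesting of slabs and $\ell\ge3$. For unrelated nodes it follows from (O), because every point of every $G_j$ of a node satisfies $y_i\ge q_i-2h_i$ for all $i\le r$.

Each point of $\Pi$ in $G_i^\circ$ casts the *shadow* $[y_i-w,y_i]$. An $i$-candidate $z$ is *free* if $[z-h_i',z+h_i']$ meets none of these shadows. The node is *barren* if it has fewer than two free candidates in some direction. Otherwise its children are formed from the two smallest free candidates in each direction. We claim that $\eta$ and $H$ can be chosen so that, for every node,
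$$P(\text{the node is barren})\le\varepsilon. \tag{2.8}$$

The pairs $(y_i,w)$ coming from $G_i$ form a Poisson process with intensity $\sigma'\,dy_i\,dw/w^2$, where
$$\sigma'=c\int\frac{\prod_{j\ne i}du_j}{\hat u\,(\log(1/(h_i\hat u)))^{d-1}}\le c\,\partial_i\Gamma(v)=c\gamma\delta_i=:\sigma<\delta_i.$$
Here we substituted $u_j=e^{-H\ell z_j}$ and used (2.1) and (2.2). In particular, $G_i$ almost surely contains finitely many points of $\Pi$. Adding shadows can only make barrenness more likely, so we may use the intensity $\sigma\,dy_i\,dw/w^2$ on all of $\mathbb R\times[\eta h_i',2\eta h_i]$.

This is a one dimensional covering problem, which we treat by the second moment method of Billard (1965). Drop the index $i$. A candidate is free with probability
$$p_0=\exp\Big(-\sigma\int_{\eta h'}^{2\eta h}\frac{w+2h'}{w^2}\,dw\Big)\ge(2h/h')^{-\sigma}e^{-2/\eta}.$$
Two candidates at distance $\Delta\ge5h'$ are both free with probability
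$$p_0^2\exp\Big(\sigma\int_{\eta h'}^{2\eta h}\frac{(w+2h'-\Delta)^+}{w^2}\,dw\Big)\le p_0^2\max\{1,(4\eta h/\Delta)^\sigma\},$$
since $(w+2h'-\Delta)^+\le w1_{\{w\ge\Delta/2\}}$. Let $Z$ be the number of free candidates. Summing over dyadic ranges of $\Delta<4\eta h$ and using $\sigma<\delta$, we obtain
$$EZ\ge C^{-1}e^{-2/\eta}(h/h')^{\delta-\sigma},\qquad \frac{\operatorname{Var}Z}{(EZ)^2}\le\frac1{EZ}+C\eta^\delta,$$
with $C$ independent of $\eta$, $H$ and $\ell$. Taking $\eta$ small and then $H$ large, Chebyshev's inequality gives (2.8). From now on constants may depend on $\eta$ and $H$.

*Step 3: Spoilt nodes.* The *level* of $t\in(0,1]^d$ is the largest $\ell$ such that $t_i\le h_{i,\ell}$ for some $i\le r$. Any such $i$ is a *direction* of $t$. Thus $t_j>h_{j,\ell+1}$ for all $j\le r$. For $r\ge2$ put
$$\chi(t,T)=c^{-1}T|t|(\log(1/|t|))^{d-1}.$$
A node of level $\ell$ is *$i$-spoilt* if, for some $x\in Q$ and some $t$ of level $\ell$ and direction $i$, one of the following holds:

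(S1) there is a fault at $(x,t,n)$ for some $n$;

(S2) $\Pi(x,t,T)\ge1$ for some $T$ with $\chi(t,T)\le1/\ell$;

(S3) $\Pi(x,t,T)\ge1$ for some $T$ with $\chi(t,T)\le1$, and $t_j<e^{\sqrt\ell}h_{j,\ell}$ for some $j\le r$, $j\ne i$.

For $r=1$ only (S1) is used. Being $i$-spoilt depends only on the points of $\Pi$ in the $i$th slab. We claim that
$$\varepsilon(\ell_0):=\sup P(\text{the node is $i$-spoilt})\to0\quad\text{as }\ell_0\to\infty, \tag{2.9}$$
where the supremum is over all $i\le r$ and all nodes of level at least $\ell_0$.

For the types $j$ that occur, $j_i$ takes $O(1)$ values, all of order $\ell$. For each such type, $Q$ is covered by $O(1)$ of the neighborhoods in the definition of $p(J,s)$. At most $(J+1)^{d-2}$ types have given values of $j_i$ and $J$. So the probability of (S1) is at most a constant times a tail of the series (2.7).

For a given type, the boxes $[x,x+t]$ with $x\in Q$ lie in a set of volume $O(2^{-J})$. Also $\chi(t,T)\le\chi_0$ forces $T=O(\chi_02^JJ^{1-d})$. The probability of finding a point is therefore $O(\chi_0J^{1-d})$. Since $r\ge2$, summation over $j_{r+1},\ldots,j_d$ gives $O(\chi_0\ell^{1-r})$. There are $O(\ell^{r-1})$ choices of $(j_1,\ldots,j_r)$ in (S2) and $O(\ell^{r-3/2})$ in (S3). These events thus have probabilities $O(\ell^{-1})$ and $O(\ell^{-1/2})$, which proves (2.9).

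*Step 4: Survival.* Grow the tree from the root, stopping at every barren or spoilt node. Barrenness and spoiling are not independent, so we use a Peierls count of subtrees, similar to that of Chen and Peres (2004).

Suppose the tree is finite and has $l$ leaves. It has one of at most $4^l$ shapes. One of the $r+1$ causes of stopping holds on a set of at least $l/(r+1)$ leaves, and there are at most $2^l$ such sets. Fix the shape, the cause and the set. A *placement* assigns nodes to the vertices of the shape as allowed in Step 1. There are at most $B^{2l}$ placements, with $B$ independent of $\ell_0$.

Suppose the cause is being $i$-spoilt. For each placement the $i$th slabs of the leaves are disjoint, by (O). Independence and a union bound give a probability of at most $B^{2l}\varepsilon(\ell_0)^{l/(r+1)}$.

Suppose the cause is barrenness. For each placement, the events that the internal vertices select the prescribed children and that the specified leaves are barren are independent, because the sets $G_i^\circ$ are disjoint. The products of the selection probabilities sum to at most one over all placements. By (2.8) the probability is at most $\varepsilon^{l/(r+1)}$.

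It follows that
$$P(\text{the tree is finite})\le\sum_{l\ge1}8^l\big(\varepsilon^{l/(r+1)}+rB^{2l}\varepsilon(\ell_0)^{l/(r+1)}\big).$$
This can be made arbitrarily small by the choice of $\varepsilon$ and then $\ell_0$. An infinite tree has an infinite branch, whose rectangles shrink to a point $x\in A$. It remains to show that, outside a null set, this point satisfies (a) and (b).

*Step 5: The limit point.* By (S1) there is no fault at $(x,t,n)$ when $t$ has level at least $\ell_0$. At smaller levels $j_1,\ldots,j_r$ are bounded. By (2.7) and the Borel–Cantelli lemma, such faults occur anywhere in $A$ for only finitely many $n$. This proves (a).

Let $r\ge2$. Almost surely no $X_n$ has a zero coordinate. If $X_n\ge x$ and $X_{n,i}=x_i$ for some $i\le r$, then (S2) holds at all large levels, with $t_i=h_{i,\ell}$ and the other sides equal to one. Hence $\xi_n(x)>0$ for all $n$.

Suppose that $\xi_n(x)\le c'(\log n)^{1-d}$ for some $c'<c$ and infinitely many $n$. All limits below are taken along these $n$. Let $t=X_n-x$ have level $\ell$ and direction $i$, and put $\chi=\chi(t,S_n)$. Since $S_n\sim n$ and $z(\log(1/z))^{d-1}$ increases near zero,
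$$\limsup\chi\le c'/c<1. \tag{2.10}$$
Moreover $\ell\to\infty$. Otherwise, for some integer $C$, the event $\prod_{j>r}X_{n,j}\le C/(n(\log n)^{d-1})$ would occur infinitely often. But its probability is $O(1/(n(\log n)^r))$, which is summable.

The node of level $\ell$ on our branch is not spoilt. Therefore $\chi>1/\ell$, and $t_j\ge e^{\sqrt\ell}h_{j,\ell}$ for $j\le r$, $j\ne i$. Put $w^*=t_i/\chi$ and define $\ell'$ by
$$\tfrac32\eta h_{i,\ell'+1}<w^*\le\tfrac32\eta h_{i,\ell'}.$$
Then $\ell'=\ell+O(\log\ell)$ and $t_i\le h_{i,\ell'}$.

Evaluate the quantities of Step 2 for the point $(X_n,S_n)$ at the node of level $\ell'$. We have $u_j\sim t_j$ for $j\ne i$, and $u_j\ge\ell'h_{j,\ell'}$ if in addition $j\le r$. Also
$$\log(1/(h_{i,\ell'}\hat u))=\log(1/|t|)+O(\log\ell)\sim\log(1/|t|).$$
Thus $w\sim w^*$, and for large $n$ the point belongs to the set $G_i$ of this node.

Let $\ell''\le\ell'$ be the first level on the branch at which the point belongs to $G_i$. At that level it belongs to $G_i^\circ$. Each $G_i$ contains finitely many points of $\Pi$, so $\ell''\to\infty$. The inequalities $u_j\ge\ell''h_{j,\ell''}$ then give $\hat u\sim|t|/t_i$ at that node too. Since $h_{i,\ell''}\ge t_i$, the shadow cast there has length
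$$w\ge(1-o(1))\,t_i/\chi>t_i,$$
by (2.10). This shadow contains $x_i$, which contradicts the freeness of the candidate chosen at the next level. This proves (b). □

We now choose the rules. Given $0<b_n\uparrow\infty$, put
$$f_n(m)=b_nk_n^\nu m^\kappa,\qquad \omega_n=(\log n)^{-2(d-1)/3},$$
so that
$$D_{n,\nu}(k_n;x)/b_n=\sup_{0<n|t|\le k_n}\big|nF_n(t;x)-n|t|\big|\big/f_n(n|t|).$$
For $\nu<\frac12$ let $\mu_n=(b_nk_n^\nu)^{-1/\kappa}$. Then $\mu_n\downarrow$ and $f_n(m)=(m/\mu_n)^\kappa$. For $0<\varepsilon<\frac14$, consider the following faults:

(R1) $n|t|\le\mu_n$ and $\Pi(x,t,2n)\ge1$;

(R2) $n|t|\le\omega_n$ and $\Pi(x,t,2n)\ge2$;

(R3) $\omega_n<n|t|\le k_n$ and $|M(x,t,T)|>f_n(n|t|)$ for some $T\le(1+\varepsilon)n$.

**LEMMA 3.** *Suppose that $k_n\log\log n=o(nb_n^2)$ and that (R3) is sparse for some $\varepsilon$. If $\nu<\frac12$, suppose also that*
$$\sum\mu_n(\log n)^{d-2}/n<\infty\ \text{ if }r=1,\qquad \gamma\limsup\mu_n(\log n)^{d-1}<1\ \text{ if }r\ge2. \tag{2.11}$$
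*Then $\Lambda_\nu(b_n)\le1$ a.s.*

**PROOF.** For (R2), $p(J,s)\le C4^{s-J}$, and $p(J,s)=0$ unless $2^{s-J}\le2^d\omega_{2^s}$. So the series (2.7) is at most $C\sum s^{d-2}\omega_{2^s}^2<\infty$. In the same way, the series for (R1) is at most $C\sum s^{d-2}\max(\mu_{2^s},s^{-d})$, which is finite under the first condition in (2.11).

Apply Lemma 2 to the union of (R2) and (R3). If $\nu<\frac12$ and $r=1$, include (R1) as well. If $\nu<\frac12$ and $r\ge2$, take $c>\limsup\mu_n(\log n)^{d-1}$. In both cases the resulting $x$ has this property for large $n$: no box $[x,x+t]$ with $n|t|\le\mu_n$ contains any of $X_1,\ldots,X_n$. For $r\ge2$ this follows from Lemma 2(b), because $n^{-1}(\log n)^{1-d}\downarrow0$.

Let $n$ be large and $m=n|t|$. If $m\le\omega_n$, the box contains at most one observation. If it is empty, the deviation is $m\le f_n(m)$. If it is not, the deviation is at most $1\le f_n(m)$, since either $m>\mu_n$ or $\nu=\frac12$. If $\omega_n<m\le k_n$, then by (2.6) and the absence of faults (R3), the deviation divided by $f_n(m)$ is at most
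$$1+O\big((k_n\log\log n/n)^{1/2}/b_n\big)=1+o(1).\qquad\square$$

To estimate (R3), let $\phi(m,z)=(m+z)\log(1+z/m)-z$. This function is homogeneous of degree one, decreasing in $m$ and increasing in $z$. It is at least $z^2/(2m+2z/3)$. The ratio $2m\phi(m,z)/z^2$ is a decreasing function of $z/m$ with limit one at zero. We use the following form of Cairoli's inequality.

**FACT** [cf. Cairoli (1970)]. If $R$ is a box of volume at most $m$ and $R'$ ranges over its subboxes, then with $C=4^{2d+2}$,
$$P(\sup M(R')\ge z)\le Ce^{-\phi(m,z)},\qquad P(\inf M(R')\le-z)\le Ce^{-z^2/(2m)}\le Ce^{-\phi(m,z)}.$$

Indeed, $M(R')$ is obtained from $M(R)$ by conditioning successively on the restrictions of $\Pi$ to $2d+2$ half-spaces, each taken from a nested family. Jensen's inequality and $2d+2$ applications of Doob's $L^2$ inequality give $E\sup e^{aM(R')}\le CEe^{aM(R)}$ for real $a$. Optimizing in $a$ gives the bounds.

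For (R3) we have $p(J,s)=0$ unless $J\le Cs$. Split the triples $(x,t,n)$ in the definition of $p(J,s)$ into a number of classes depending only on $d$ and $\varepsilon$. This can be done so that, in each class, the sets $[x,x+t]\times(0,(1+\varepsilon)n]$ lie in one box of volume at most $(1+2\varepsilon)\inf n|t|$. The Fact gives
$$p(J,s)\le C\sup e^{-\Phi_n(m)},\qquad \Phi_n(m)=\phi((1+2\varepsilon)m,f_n(m)), \tag{2.12}$$
where the supremum is over the values of $n$ and $m=n|t|\in(\omega_n,k_n]$ belonging to $(J,s)$.

If $\nu<\frac12$, either condition in (2.11) implies $\mu_n=O((\log n)^{1-d})$; for the first this uses $\mu_n\downarrow$. Hence, for $m>\omega_n$,
$$\Phi_n(m)\ge\tfrac14\min\{f_n(m)^2/m,\ f_n(m)\}\ge\tfrac14\min\{b_n^2(k_n/m)^{2\nu},\ C^{-1}(\log n)^{\kappa/3}\}. \tag{2.13}$$

Now let $\nu=0$ and assume (2.11). Then $b_n^2=1/\mu_n\ge C^{-1}\log n$. By (2.12) and (2.13), (R3) is sparse, and Lemma 3 applies. Using it with arbitrarily small multiples of $b_n$ proves the convergence half of (i). Using it with $b_n=\lambda(\log n)^{(d-1)/2}$ and $\lambda\downarrow\gamma^{1/2}$ completes (ii). □

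**PROOF OF THE COROLLARY.** Denote the set by $E_\lambda$ and regard it as a subset of $\mathbb R^r$. Let $c<\lambda^{-2}$. By (2.4), $E_\lambda$ lies in a countable union of sets $E$ as in the proof of Lemma 1, with $\mu_n=c(\log n)^{1-d}$ and $A_i=[0,1-t_0]$. By (2.3) and (2.5), the expected number of grid cubes of side $e^{-V}$ meeting $E$ is at most $\exp\{(r-cr\gamma+o(1))V\}$. Markov's inequality and the Borel–Cantelli lemma give $\dim E\le r(1-c\gamma)$. Let $c\uparrow\lambda^{-2}$.

For the lower bound we use a standard codimension argument. Take $\gamma/\lambda^2<\delta<1$ and a regular Cantor set $K\subset[0,\frac14]$ of dimension $\delta$. For each $z\in[0,\frac14]^r$, the constant belonging to $z+K^r$ is $\gamma/\delta<\lambda^2$, by (2.3). By Theorem 1(ii), this set almost surely meets $E_\lambda$. By Fubini's theorem, $E_\lambda-K^r$ almost surely has positive Lebesgue measure. It is a Lipschitz image of $E_\lambda\times K^r$, and $K^r$ has box dimension $r\delta$. Hence $r\le\dim E_\lambda+r\delta$. Let $\delta\downarrow\gamma/\lambda^2$. □

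**PROOF OF THEOREM 2.** We need a lower bound that holds at all origins at once.

**LEMMA 4.** *Assume (A). Let $\lambda>0$ and $z_n=\lambda(k_n\log\log n)^{1/2}$. If*
$$\limsup_{n\to\infty}\phi(k_n,z_n)/\log\log n<\theta,$$
*then $\Lambda_\nu\ge\lambda$ a.s. for every $0\le\nu\le\frac12$.*

**PROOF.** Let $s$ be a large integer, $\rho=s^2$ and $L_n=\log(n/k_n)$. Consider the pairs $(n,t)$ in which $n\in[e^{s/2},e^s]$ is a power of $\rho$, $|t|=k_n/n$, and
$$t_i=t_0\rho^{-j_i}\quad\text{with integers }0\le j_i\le L_n/(2d\log\rho),\qquad i<d.$$
For large $s$ we also have $t_d\le t_0$. Since $L_n=s^{\alpha+o(1)}$, there are at least $s^{1+\alpha(d-1)-o(1)}=s^{\theta+\alpha-o(1)}$ pairs.

Let $L$ be the largest of these $L_n$, so that all $t_i\ge e^{-L}$. Cover $A$ by at most $\exp(s^{\alpha+o(1)})$ cubes of side $e^{-L}/\rho$. For a cube with lower corner $q$, the boxes
$$R(n,t)=\prod_{i=1}^d(q_i+t_i/\rho,\ q_i+t_i]\times(n/\rho,\ n-n/\rho]$$
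are pairwise disjoint and have volumes $m\sim k_n$.

By Stirling's formula, a Poisson variable of mean $m$ takes the value $l>m$ with probability at least $e^{-1}l^{-1/2}e^{-\phi(m,l-m)}$. Sum this over the integers $l$ with $z_n\le l-m\le z_n+m^{1/2}+1$. There are at least $m^{1/2}$ of them, and they satisfy $l-m\sim z_n$ and $l/m=O((\log s)^{1/2})$. So for some $\theta'<\theta$ and all large $s$,
$$P(M(R(n,t))\ge z_n)\ge s^{-\theta'}.$$
By independence, the probability that some cube has no pair with $M(R(n,t))\ge z_n$ is at most
$$\exp\big(s^{\alpha+o(1)}-s^{\alpha+\theta-\theta'-o(1)}\big),$$
which is summable in $s$.

Now let $x$ lie in the cube and $|T-n|\le n/\rho$. The set $[x,x+t]\times(0,T]$ is the disjoint union of $R(n,t)$ and at most $2d+2$ other boxes. Each of these lies in a box of volume at most $2^{d+1}k_n/\rho$ that does not depend on $x$ or $T$. By the Fact, outside an event of probability $Ce^{-\rho/C}$,
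$$M(x,t,T)\ge M(R(n,t))-(2d+2)k_n^{1/2}\quad\text{for all such }x,T.$$
There are only $e^{O(s)}$ cubes and pairs, so these exceptional probabilities are summable too.

Take $T=S_n$ and use (2.6) and $k_n/n\to0$. Almost surely, for all large $s$ and every $x\in A$, some pair satisfies $nF_n(t;x)-k_n\ge(1-o(1))z_n$. Since $|t|=k_n/n$, this gives $D_{n,\nu}(k_n;x)\ge(\lambda-o(1))(\log\log n)^{1/2}$. □

We return to Theorem 2. Since $\phi(m,z)\le z^2/(2m)$, Lemma 4 gives $\Lambda_\nu\ge(2\theta)^{1/2}$. Inequality (2.4) reads
$$D_{n,\nu}(k_n;x)/(\log\log n)^{1/2}\ge(1-\xi_n(x))\,(na_n/\xi_n(x))^\kappa.$$
Lemma 1(a) and (c), applied to $\min(\varepsilon na_n,k_1/2)$ with $\varepsilon\downarrow0$, therefore give the infinite cases of (i) and (ii). Lemma 1(b) gives $\Lambda_\nu\ge(\gamma\liminf\tau_n)^\kappa$ for $r\ge2$.

For the upper bounds take $b_n=\lambda(\log\log n)^{1/2}$ with $\lambda^2>2\theta$. Then $\mu_n=\lambda^{-1/\kappa}na_n$. Thus (2.11) holds if $r=1$ and the series in (i) converges, or if $r\ge2$ and $\lambda>(\gamma\limsup\tau_n)^\kappa$. By Lemma 3, it remains to show that (R3) is sparse in these cases.

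It suffices to find $\varepsilon,\zeta>0$ and $\theta'>\theta$ such that, for large $n$,
$$\Phi_n(m)\ge\begin{cases}(d+1)\log\log n,&\omega_n<m\le\zeta k_n,\\ \theta'\log\log n,&\zeta k_n<m\le k_n.\end{cases} \tag{2.14}$$
Indeed, by (2.12) the first range contributes at most $C\sum s^{d-1}s^{-d-1}$ to (2.7). The ratio $k_n/n$ varies by at most a factor two on $[2^s,2^{s+1})$. So for each $s$ the second range involves $O(1)$ values of $J$, each at most $s^{\alpha+o(1)}$. It contributes at most $C\sum s^{\alpha(d-2)-\theta'+o(1)}<\infty$.

The first line of (2.14) follows from (2.13) when $\zeta$ is small. For the second, the bound $\mu_n=O((\log n)^{1-d})$ forces $k_n/\log\log n\to\infty$. Hence $f_n(m)/m\to0$ uniformly for $\zeta k_n<m\le k_n$, and
$$\Phi_n(m)\ge(1-o(1))\frac{\lambda^2\log\log n}{2(1+2\varepsilon)}.$$
Taking $\varepsilon$ small completes the proof. □

**PROOF OF THEOREM 3.** Let $k_n/\log\log n\to c\in[0,\infty]$ and $b_n=\lambda(\log\log n)^{1/2}$. Now $f_n(m)=z_n$ does not depend on $m$. For $u>0$,
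$$\frac{\phi(uk_n,z_n)}{\log\log n}\to I(u):=\begin{cases}0,&c=0,\\ \phi(uc,\lambda c^{1/2}),&0<c<\infty,\\ \lambda^2/(2u),&c=\infty.\end{cases}$$
If $I(1)<\theta$, Lemma 4 gives $\Lambda_{1/2}\ge\lambda$. In particular, (i) follows.

If $I(1)>\theta$, then $c>0$, so $I$ is continuous and $I(u)\to\infty$ as $u\downarrow0$. Since $\Phi_n(m)$ decreases in $m$, (2.14) holds for small $\varepsilon$ and $\zeta$. Lemma 3 gives $\Lambda_{1/2}\le\lambda$.

Thus for $c>0$, $\Lambda_{1/2}$ is the value of $\lambda$ for which $I(1)=\theta$. When $c=\infty$ this is $(2\theta)^{1/2}$. When $c<\infty$ we have $\alpha=1$ and $\theta=d-1$, and the solution is $c^{1/2}(\beta_{c/(d-1)}-1)$. □
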